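# How Many Compatible Classes Does Universal Consistency Need? Tight Bounds for Quantum Measurement Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning rule of Padakandla and Magner splits a class of quantum measurements into jointly measurable parts and spends fresh samples on each part. We ask how many parts $K$ a class needs in order to come within $\epsilon$ of the Bayes risk for every distribution of labeled states in dimension $d$. For the 0–1 loss on $q$ labels, all $d,q\ge2$, and all $\epsilon$ below a universal constant, we prove
$$\log K=\Theta\big(d^2\min\{d,\sqrt q,\epsilon^{-1/2}\}\log(1/\epsilon)\big).$$
For the worst $[0,1]$-valued loss, with any finite number of labels, the minimum becomes $\min\{d,1/\epsilon\}$. Up to constants, the same two minima give the worst-case ancilla dimension that a projective measurement needs to be $\epsilon$-optimal. The lower bounds rest on a rigidity property of random frames and on a compression argument that applies to arbitrary measurements.

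## 1 INTRODUCTION

A learning guarantee has two halves. The learner must compete with its concept class, and the class must approximate the Bayes predictor. For quantum data, [Padakandla and Magner, 2022] address the first half with ERM-Q, a rule whose cost grows with the number of jointly measurable parts of the class. How large must that number be for the second half to hold? How does it depend on the dimension, the accuracy and the labels? We answer these questions up to a universal constant in the exponent.

**Consistency from finitely many devices:** A jointly measurable, or *compatible*, class consists of classical post-processings of one *root* measurement. Theorem 2 of [Padakandla and Magner, 2022] asserts that one root, an optimal state discriminator, suffices for universal consistency. This fails already for two qubit states (Ex. 1). Their Remark 6 suggests using compactness to obtain finite approximate partitions. We find the worst-case number of roots needed for approximate consistency (Thms. 1 and 2).

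**Where the difficulty lies:** An optimal measurement can have $d^2$ rank-one outcomes, and hence order $d^3$ parameters. We must determine how many of these matter at accuracy $\epsilon$. A lower bound cannot simply count parameters, because a root may have arbitrarily many outcomes and may serve many different problems. We show that, for suitable random problems, every nearly optimal measurement must locate a constant fraction of the directions used by the optimal one. A fixed root is very unlikely to do so.

**Prior Work:** Earlier work falls into two groups. The first concerns learning and sufficiency. [Magner and Padakandla, 2023] and [Das and Magner, 2026] bound sample complexity using covers by approximately compatible classes. [Jenčová, 2023] shows that a channel preserving all binary Bayes risks for a pair of states is reversible on that pair. [Lahiry, 2026] studies when a single measurement is exactly sufficient.

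The second group concerns the approximation of measurements. The closest result is that of [Aubrun and Lancien, 2015] on approximating the trace norm, which corresponds to two labels. They show that $\exp(O(d^2\log(1/\epsilon)))$ measurements suffice and that $\exp(\Omega(d^2))$ are necessary. For two labels we supply the matching factor $\log(1/\epsilon)$. Our main contribution is the behavior beyond two labels, where the exponent grows polynomially in $1/\epsilon$ before it saturates. [Guerini et al., 2017] study simulation by a few measurements, and [Kotowski and Oszmaniec, 2025] simulate all measurements by projective ones at constant visibility. We determine the ancilla needed for a small additive error.

Several ingredients are borrowed. Random sampling of measurement outcomes appears in [Winter, 2004] and [Aubrun and Lancien, 2016]. The rank bound for extreme measurements is in [D'Ariano et al., 2005]. Building an ensemble around a prescribed square-root measurement goes back to [Belavkin, 1975]. The net in Lemma 4 is a volume-ratio argument in the style of [Szarek and Tomczak-Jaegermann, 1980]. The threshold function in Sec. B appears in the local model of [Barrett, 2002].

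**Notation:** We write $[n]=\{1,\dots,n\}$, and $|v|$ for Euclidean length. The operator and Schatten norms are $\|\cdot\|$ and $\|\cdot\|_p$. A POVM is a finite family of positive operators summing to $I$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are universal and fixed.

## 2 SETTING, PROBLEM STATEMENT

A feature is a unit vector $x\in\mathbb C^d$, presented as the state $\rho_x=xx^\dagger$. Labels lie in a finite set $\mathcal Y$, the loss is $l:\mathcal Y^2\to[0,1]$, and $(X,Y)$ has an arbitrary distribution $p$. A predictor is a POVM $M=(M_a)_{a\in\mathcal Y}$. Its risk is
$$l_p(M)=1-\sum_a\operatorname{tr}(M_aR_a),\qquad R_a=\mathbb E_p\big[(1-l(Y,a))\rho_X\big]\succeq0. \tag{1}$$
We call the $R_a$ *reward operators*. The Bayes risk $l_p^*$ is the minimum of (1) over all POVMs, and $l_p(M)-l_p^*$ is the *excess risk*.

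**Defn 1.** A class of predictors is *compatible* if there is a root POVM $G=(G_w)$ such that each member has the form $M_a=\sum_w\alpha(a|w)G_w$ for a stochastic matrix $\alpha$. When $\alpha$ is 0–1 valued, $M$ is a *coarse-graining* of $G$.

Since (1) is linear, the best post-processing of a root can be taken to be a coarse-graining.

**Defn 2.** A class $\mathcal C$ is *$\epsilon$-consistent* if $\inf_{M\in\mathcal C}l_p(M)\le l_p^*+\epsilon$ for all $p$. Let $K_l(d,\epsilon)$ be the least $k$ for which some $\epsilon$-consistent class can be partitioned into $k$ compatible parts.

**Defn 3.** Let $A_l(d,\epsilon)$ be the least integer $s$ such that, for every $p$, some POVM with $sd$ effects of rank at most one has a coarse-graining of excess risk at most $\epsilon$.

By Naimark dilation, $A_l$ is the ancilla dimension needed to realize an $\epsilon$-optimal predictor as a projective measurement on the system and the ancilla.

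**Remark 1.** Mixed states are mixtures of pure states, so our upper bounds hold for every family of features in dimension $d$. The lower bounds are worst-case statements. They persist for finite families, since a class that is $\epsilon$-consistent on an $\epsilon$-net of the pure states in trace distance is $3\epsilon$-consistent on all of them.

**Remark 2.** For fixed $d$ and $l$, a sequence of classes is universally consistent in the sense of [Padakandla and Magner, 2022] exactly when its $j$th member is $\epsilon_j$-consistent with $\epsilon_j\to0$. Indeed, the excess risk of a class is a Lipschitz function on the compact set of feature–label states, uniformly in the class. Pointwise convergence is therefore uniform.

**Why one root is not enough.**

**Ex. 1.** Take the states $|0\rangle$ and $|+\rangle$, each labeled by its index, with the 0–1 loss. The optimal discriminator for equal priors errs with probability $\sin^2(\pi/8)>0.14$ on each state. Under the prior $(0.9,0.1)$, its best post-processing has risk $0.1$. The Bayes risk is $(1-\sqrt{0.82})/2<0.05$. This contradicts Theorem 2 of [Padakandla and Magner, 2022].

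No other root repairs the statement. If one root attained the Bayes risk for all priors, then by [Jenčová, 2023, Thm. 4] both states could be recovered from its outcome, and hence cloned.

## 3 NEARLY OPTIMAL POVMS WITH FEW OUTCOMES

### 3.1 Excess Risk Is a Squared Seminorm

Fix $p$. By Fact 1 in Sec. C, there is an operator $\Lambda$ with $\Lambda\succeq R_a$ for all $a$ and $\operatorname{tr}\Lambda=1-l_p^*\le1$. The excess risk of any predictor $M$ equals $\sum_a\operatorname{tr}M_a(\Lambda-R_a)$.

Fix labels $a_1,\dots,a_n$. For a matrix $V\in\mathbb C^{d\times n}$ with columns $v_j$, define a seminorm by
$$\|V\|_*^2=\sum_jv_j^\dagger(\Lambda-R_{a_j})v_j\ \le\ \operatorname{tr}(\Lambda VV^\dagger)\ \le\ \|V\|^2. \tag{2}$$
If $VV^\dagger=I$, then $(v_jv_j^\dagger)_j$ is a POVM. In that case $\|V\|_*^2$ is the excess risk of predicting $a_j$ on outcome $j$.

### 3.2 Sampling Outcomes and Building a Consistent Class

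We sample the eigenvectors of an optimal POVM and renormalize. By (2), the cost of renormalizing is quadratic in the sampling error. Under the 0–1 loss, effects of small norm also carry little reward, which gives a further saving.

**Lemma 1.** *For every loss on $q$ labels,*
$$A_l(d,\epsilon)\le\min\{d,\lceil\sqrt q\rceil,2\lceil2/\epsilon\rceil\}.$$
*For the 0–1 loss, the last term can be replaced by $2\lceil\sqrt{2/\epsilon}\rceil$.*

A net of these measurements supplies the roots.

**Lemma 2.** *For $0<\epsilon\le1$, we have $\log K_l(d,4\epsilon)\le2d^2A_l(d,\epsilon)\log(3/\sqrt\epsilon)$.*

Both lemmas are proved in Sec. A.1.

## 4 TIGHT BOUNDS ON THE SIZE OF A COMPATIBLE PARTITION

### 4.1 The 0–1 Loss and the Cost of ERM-Q

**Theorem 1.** *There are universal constants $c,C,\epsilon_0>0$ with the following property. Let $d,q\ge2$ and $0<\epsilon\le\epsilon_0$. Let $l$ be the 0–1 loss on $q$ labels, and put $\tau=\min\{d,\sqrt q,\epsilon^{-1/2}\}$. Then*
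$$c\,\tau d^2\log\frac1\epsilon\le\log K_l(d,\epsilon)\le C\,\tau d^2\log\frac1\epsilon,\qquad c\,\tau\le A_l(d,\epsilon)\le C\,\tau. \tag{3}$$

**Remark 3.** ERM-Q reserves a separate, nonempty batch of samples for each part. On any $\epsilon$-consistent class it therefore uses at least $(1/\epsilon)^{c\tau d^2}$ samples, whatever partition is chosen. This cost belongs to the partition method. Tomography of the feature–label state [O'Donnell and Wright, 2016], followed by the Bayes predictor for the estimate, needs only $\operatorname{poly}(d,q,1/\epsilon)$ samples at constant confidence.

**Remark 4.** Each root in our construction has $q^{O(\tau d)}$ coarse-grainings. When $q\le e^d$, the resulting finite class has total size $\exp(O(\tau d^2\log(1/\epsilon)))$. In this range, optimizing over all classes and all compatible partitions improves on a partition into singletons by at most a constant factor in the exponent.

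### 4.2 Proof of Theorem 1: Outline

The upper bounds follow from Lemmas 1 and 2. For the lower bounds, we draw independent subspaces, one for each label in use, with total dimension $td$ where $t\asymp\tau$. We build a problem whose excess risk measures how far a predictor's effects lie from these subspaces, after a common change of coordinates.

Two estimates are needed. Lemma 4 shows that every nearly optimal predictor has order $td$ substantial eigenvalues. Lemma 3 shows that sampling the outcomes of its root then reveals order $td$ directions close to the random subspaces. Each such direction is a coincidence of probability $\epsilon^{\Omega(d)}$, so one root serves only an $\epsilon^{\Omega(td^2)}$ fraction of the typical problems. Sec. A contains the full proof.

## 5 GENERAL BOUNDED LOSSES

The term $\epsilon^{-1/2}$ in Thm. 1 does not extend to all losses.

**Defn 4.** For the *tagging loss*, $\mathcal Y$ is the set of subsets of $[d^2]$. We set $l(y,\hat y)=0$ if $\hat y=\{a\}$ for some $a\in y$, and $l(y,\hat y)=1$ otherwise.

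Thus each state carries a set of tags, and the predictor must name one of them.

**Theorem 2.** *There are universal constants $c,C,\epsilon_0>0$ such that the following holds for $d\ge2$, $0<\epsilon\le\epsilon_0$ and $\tau=\min\{d,1/\epsilon\}$. The upper bounds in (3) hold for every $[0,1]$-valued loss on a finite label set. The lower bounds in (3) hold for the tagging loss.*

Under the 0–1 loss, the reward operators share a total trace of one, which weakens our hard problems by a factor $t$. Tags can overlap, and this removes the factor. The proof is in Sec. B.

## 6 CONCLUSION, FUTURE WORK

We determined, up to a constant in the exponent, the worst-case number of compatible parts needed to approximate the Bayes risk to small error. We did so for the 0–1 loss and for the hardest bounded loss. Two questions remain. The first is the worst case over losses with a prescribed number $q$ of labels, where our bounds can differ when $\epsilon\gg1/\min\{d^2,q\}$. The second is to find the corresponding growth rate for a given family of features.

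## References

[Aubrun and Lancien, 2015] Aubrun, G. and Lancien, C. Locally restricted measurements on a multipartite quantum system: data hiding is generic. *Quantum Inf. Comput.*, 15.

[Aubrun and Lancien, 2016] Aubrun, G. and Lancien, C. Zonoids and sparsification of quantum measurements. *Positivity*, 20.

[Barrett, 2002] Barrett, J. Nonsequential positive-operator-valued measurements on entangled mixed states do not always violate a Bell inequality. *Phys. Rev. A*, 65:042302.

[Belavkin, 1975] Belavkin, V. P. Optimal multiple quantum statistical hypothesis testing. *Stochastics*, 1.

[D'Ariano et al., 2005] D'Ariano, G. M., Lo Presti, P., and Perinotti, P. Classical randomness in quantum measurements. *J. Phys. A*, 38.

[Das and Magner, 2026] Das, A. P. and Magner, A. Advantage of entangled learning rules in quantum measurement class learning. arXiv:2610.07328.

[Goodman, 1963] Goodman, N. R. Statistical analysis based on a certain multivariate complex Gaussian distribution. *Ann. Math. Statist.*, 34.

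[Guerini et al., 2017] Guerini, L., Bavaresco, J., Terra Cunha, M., and Acín, A. Operational framework for quantum measurement simulability. arXiv:1705.06343.

[Holevo, 1973] Holevo, A. S. Statistical decision theory for quantum systems. *J. Multivariate Anal.*, 3.

[Jenčová, 2023] Jenčová, A. Recoverability of quantum channels via hypothesis testing. arXiv:2303.11707.

[Kotowski and Oszmaniec, 2025] Kotowski, M. and Oszmaniec, M. Pretty-good simulation of all quantum measurements by projective measurements. arXiv:2501.09339.

[Lahiry, 2026] Lahiry, S. Classical sufficiency in quantum statistical experiments. arXiv:2609.29348.

[Magner and Padakandla, 2023] Magner, A. and Padakandla, A. Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes. arXiv:2308.12304.

[O'Donnell and Wright, 2016] O'Donnell, R. and Wright, J. Efficient quantum tomography. *STOC*.

[Padakandla and Magner, 2022] Padakandla, A. and Magner, A. PAC learning of quantum measurement classes: sample complexity bounds and universal consistency. *AISTATS*, PMLR 151:11305–11319.

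[Szarek and Tomczak-Jaegermann, 1980] Szarek, S. and Tomczak-Jaegermann, N. On nearly Euclidean decomposition for some classes of Banach spaces. *Compositio Math.*, 40.

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

[Winter, 2004] Winter, A. "Extrinsic" and "intrinsic" data in quantum measurements. *Commun. Math. Phys.*, 244.

[Yuen et al., 1975] Yuen, H., Kennedy, R., and Lax, M. Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inf. Theory*, 21.

# Supplementary Material

## A FULL PROOF OF THEOREM 1

### A.1 The Upper Bounds

*Proof of Lemma 1.* Choose an optimal $M$ that is an extreme point of the set of POVMs, and let $r_a=\operatorname{rank}M_a$. Then $\sum_ar_a^2\le d^2$. Otherwise there would be Hermitian operators $Z_a$, not all zero, supported on the ranges of the $M_a$ and summing to zero. Both $M+\eta Z$ and $M-\eta Z$ would be POVMs for small $\eta$, contradicting extremality.

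It follows that $\sum_ar_a\le\min\{d^2,d\sqrt q\}$. Use spectral decompositions to write $M_a=\sum_{j:a_j=a}v_jv_j^\dagger$ with $v_j\ne0$. This gives the first two terms of the bound. Optimality gives $v_j^\dagger(\Lambda-R_{a_j})v_j=0$ for every $j$.

Now fix an integer $s\ge1$. Keep each $v_j$ independently with probability $\pi_j=\min\{1,s|v_j|^2\}$. Let $W$ have the retained vectors $v_j/\sqrt{\pi_j}$ as columns, with their labels, and put $S=WW^\dagger$. Then $\|W\|_*=0$ and $\mathbb ES=I$. The expected number of columns is at most $sd$.

Let $J=\{j:|v_j|^2<1/s\}$. Independence gives
$$\mathbb E\operatorname{tr}\Lambda(S-I)^2=\sum_j(\pi_j^{-1}-1)|v_j|^2\,v_j^\dagger\Lambda v_j\le\frac1s\sum_{j\in J}v_j^\dagger\Lambda v_j. \tag{4}$$
For every loss, this is at most $\zeta=1/s$. For the 0–1 loss, $\sum_a\operatorname{tr}R_a=1$. Since vectors with the same label are orthogonal,
$$\sum_{j\in J}v_j^\dagger\Lambda v_j=\sum_{j\in J}v_j^\dagger R_{a_j}v_j\le\frac1s\sum_a\operatorname{tr}R_a=\frac1s.$$
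In that case (4) is at most $\zeta=1/s^2$.

The number of columns divided by $sd$, plus $\operatorname{tr}\Lambda(S-I)^2/\zeta$, has expectation at most 2. Hence some realization has at most $2sd$ columns and $\operatorname{tr}\Lambda(S-I)^2\le2\zeta$.

Pad $W$ to $2sd$ columns with arbitrarily labeled zero columns. Take a polar decomposition $W=S^{1/2}V$ with $VV^\dagger=I$. By (2) and $\|W\|_*=0$,
$$\|V\|_*^2\le\|V-W\|_*^2\le\operatorname{tr}\Lambda(I-S^{1/2})^2\le\operatorname{tr}\Lambda(I-S)^2\le2\zeta.$$
Choosing the least $s$ with $2\zeta\le\epsilon$ finishes the proof. ∎

*Proof of Lemma 2.* Let $n=dA_l(d,\epsilon)$. By Fact 2, the set $\{V\in\mathbb C^{d\times n}:VV^\dagger=I\}$ has a $\sqrt\epsilon$-net in operator norm of size at most $(3/\sqrt\epsilon)^{2dn}$. Use the corresponding POVMs as roots. Take all their coarse-grainings, assigning any repeated predictor to just one part.

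For each $p$, some $V$ and some labeling have $\|V\|_*\le\sqrt\epsilon$. By (2), the nearest net point $V'$ has $\|V'\|_*\le2\sqrt\epsilon$ under the same labeling. ∎

Applying both lemmas at accuracy $\epsilon/4$ gives the upper bounds on $K_l$ in Thms. 1 and 2. Lemma 1 gives those on $A_l$.

### A.2 A Fixed Root Rarely Fits Random Subspaces

Let $1\le r\le d/2$, $1\le h\le d^2$ and $N=hr$. Let $E_1,\dots,E_h$ be independent, uniformly random $r$-dimensional subspaces of $\mathbb C^d$. Write $P_a$ for the projector onto $E_a$, and $Q_a=I-P_a$.

Fix a POVM $G$ and an operator $T$ with $I/2\preceq T\preceq2I$. We say that $(G,T)$ *$\delta$-fits* the subspaces if there are disjoint sets of outcomes of $G$ whose summed effects $M_1,\dots,M_h$ satisfy:

1. $\sum_a\operatorname{tr}(Q_aTM_aT)\le\delta^2d$.
2. There are integers $0\le k_a\le r$ with $\sum_ak_a\ge N/2$ such that $M_a$ has at least $k_a$ eigenvalues of size at least $d/(64N)$.

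**Lemma 3.** *The probability that $(G,T)$ $\delta$-fits the subspaces is at most $(C_1\delta)^{dN/4}$.*

*Proof.* We may assume $C_1\delta\le1$. Refining $G$ only enlarges the event, so assume $G_w=g_wg_w^\dagger$ with $g_w\ne0$. Draw $w$ with probability $|g_w|^2/d$ and set $v=Tg_w/|g_w|$, so that $|v|\le2$. Let $v_1,\dots,v_n$ be independent draws, also independent of the subspaces, where $n=\lceil N/4\rceil$.

Put $\theta=2^{-6}$ and $\eta=2^7\delta$. Call $(a_1,\dots,a_n)\in[h]^n$ a *certificate* if no label occurs more than $r$ times and, for every $j$,
$$\operatorname{dist}\big(v_j,\operatorname{span}\{v_i:i<j,\ a_i=a_j\}\big)\ge\theta,\qquad\operatorname{dist}(v_j,E_{a_j})\le\eta. \tag{5}$$
We bound the probability that a certificate exists from both sides.

*From below.* Fix subspaces that are $\delta$-fitted. Label each draw by the set containing its outcome, if there is one. Then
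$$\mathbb E\big[\mathbf 1\{\text{label}=a\}\,vv^\dagger\big]=TM_aT/d,$$
and this operator has at least $k_a$ eigenvalues of size at least $1/(256N)$.

Suppose the first $j-1$ draws meet the requirements, where $j\le n$. Those with label $a$ span a subspace $U_a$ of dimension $s_a\le r$, and $\sum_as_a<N/4$. Let $Z=\operatorname{dist}(v_j,U_a)^2$ if the next draw has a label $a$ with $s_a<r$, and let $Z=0$ otherwise. By the variational principle for eigenvalues,
$$\mathbb EZ\ge\sum_a\frac{(k_a-s_a)_+}{256N}\ge2^{-10}.$$
Labels with $s_a=r$ contribute zero to this sum, since $k_a\le r$.

As $Z\le4$, we obtain $\Pr(Z\ge\theta^2)\ge2^{-13}$. By condition 1 and Markov's inequality, the draw has a label $a$ with $\operatorname{dist}(v_j,E_a)>\eta$ with probability at most $2^{-14}$. Each step thus succeeds with conditional probability at least $2^{-14}$, and
$$\Pr(\text{a certificate exists})\ge2^{-14n}\Pr(\delta\text{-fit}). \tag{6}$$

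*From above.* Fix the draws, and fix a label sequence that satisfies the multiplicity bound and the first condition in (5). Consider a label $a$ used $s\ge1$ times, with vectors $u_1,\dots,u_s$.

Realize $E_a$ as the kernel of a standard Gaussian $(d-r)\times d$ matrix $\Gamma$. By unitary invariance, $E_a$ is independent of $\|\Gamma\|$. By Fact 3(b), $\|\Gamma\|\le C\sqrt d$ with probability at least $1/2$. Therefore
$$\Pr\big(\forall i:\operatorname{dist}(u_i,E_a)\le\eta\big)\le2\Pr\big(\forall i:|\Gamma u_i|\le C\eta\sqrt d\big).$$

Given $\Gamma u_1,\dots,\Gamma u_{i-1}$, the vector $\Gamma u_i$ is Gaussian in $\mathbb C^{d-r}$ with covariance at least $\theta^2I$. Bounding its density shows that it lies in a given ball of radius $\varrho$ with probability at most $(\varrho/\theta)^{2(d-r)}/(d-r)!$. Since $d-r\ge d/2$, the last display is at most $2(C\delta)^{ds}$.

The subspaces are independent, and there are $h^n$ label sequences. Hence
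$$\Pr(\text{a certificate exists})\le(2h)^n(C\delta)^{dn}.$$
Combining this with (6) and $h\le d^2\le3^d$ gives $\Pr(\delta\text{-fit})\le(C_1\delta)^{dn}\le(C_1\delta)^{dN/4}$. ∎

### A.3 Two Labels

Take $h=1$ and $N=r=\lfloor d/2\rfloor\ge d/3$. Consider the 0–1 problem with $R_1=P_1/d$, $R_2=Q_1/d$ and all other rewards zero. Its Bayes risk is zero.

A predictor with excess risk at most $\epsilon$ satisfies
$$\operatorname{tr}(Q_1M_1)+\operatorname{tr}(P_1(I-M_1))\le\epsilon d.$$
For $\epsilon\le1/12$, the compression of $M_1$ to $E_1$ has at most $2\epsilon d\le r/2$ eigenvalues below $1/2$. Thus $M_1$ has at least $r/2$ eigenvalues of size at least $1/2$.

If this predictor is a coarse-graining of $G$, then $(G,I)$ $\sqrt\epsilon$-fits $E_1$. By Lemma 3, this has probability at most $\epsilon^{d^2/48}$ when $\epsilon_0$ is small. Some root must serve every $E_1$, so
$$\log K_l(d,\epsilon)\ge\frac{d^2}{48}\log\frac1\epsilon. \tag{7}$$

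### A.4 Rigidity of a Random Frame

From now on assume, for a sufficiently large constant $C_0$, that
$$N=hr,\qquad t=N/d\ge C_0,\qquad hr^2\le d^2/C_0. \tag{8}$$
These conditions imply $r\le d/C_0^2$, $d\ge C_0^2$ and $h\le d^2$.

Let $F=(F_1\ \cdots\ F_h)\in\mathbb C^{d\times N}$ have independent complex Gaussian entries of variance $1/d$, with $r$ columns in each $F_a$. A *block matrix* will mean a Hermitian block-diagonal matrix with $h$ blocks of size $r$. Block matrices form a real vector space of dimension $hr^2$.

**Lemma 4.** *With probability at least $0.9$, every block matrix $B\succeq0$ satisfying*
$$\operatorname{tr}B\le16N,\qquad\|F(B-I)F^\dagger\|_1\le c_0d\sqrt t$$
*has at least $N/2$ eigenvalues of size at least $1/4$.*

*Proof. Step 1: a uniform upper bound.* Fix a block matrix $Z$ and a Hermitian $d\times d$ matrix $H$, both of norm at most one. After diagonalizing them, $\operatorname{tr}(HFZF^\dagger)$ is a weighted sum of squared moduli of independent standard Gaussians. The weights have Euclidean norm at most $\sqrt t$ and absolute values at most $1/d$.

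By Fact 3(a), this sum is within $Cd\sqrt t$ of its mean $\operatorname{tr}H\operatorname{tr}Z/d$, except with probability $2e^{-10d^2}$. Take $1/4$-nets of the two unit balls. There are at most $81^{d^2}$ pairs of net points, and the norm of a bilinear form is at most twice its maximum over these pairs. So, except with probability $2e^{-5d^2}$,
$$\Big\|FZF^\dagger-\frac{\operatorname{tr}Z}{d}I\Big\|_1\le C_2d\sqrt t\,\|Z\|\quad\text{for all block matrices }Z. \tag{9}$$

Let $m=\lfloor d/2\rfloor$. Let $F'$ consist of the first $m$ rows of $F$, and $F''$ of the next $m$. Define the seminorm $\varphi(Z)=\|F'ZF''^\dagger\|_1$. The matrix inside it is an off-diagonal block of $FZF^\dagger$. Hence, on the event (9),
$$\varphi(Z)\le\|FZF^\dagger\|_1,\qquad\varphi(Z)\le C_2d\sqrt t\,\|Z\|. \tag{10}$$

*Step 2: a lower bound for one matrix.* Fix a block matrix $B$ with at least $N/2$ eigenvalues at most $1/2$. Let $\Pi$ be its spectral projector for eigenvalues at most $1/2$, and put $Z=B-I$. Then $\Pi$ is a block matrix and $Z^2\succeq\Pi/4$.

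Given $F''$, the matrix $F'ZF''^\dagger$ has the law of $\Gamma D^{1/2}$, where $\Gamma$ is standard Gaussian of size $m\times m$ and
$$D=F''Z^2F''^\dagger/d\succeq F''\Pi F''^\dagger/(4d).$$

Apply (9) to $\Pi$ and pass to a diagonal block. Since $\operatorname{tr}\Pi/d\ge t/2$, at most $4C_2d/\sqrt t\le m/2$ eigenvalues of $F''\Pi F''^\dagger$ lie below $t/4$. Thus (9) implies that $D$ has at least $m'=\lceil m/2\rceil$ eigenvalues of size at least $t/(16d)$.

This last property depends only on $F''$. Condition on any $F''$ having it, and restrict to the corresponding eigenvectors. Then $\varphi(Z)$ stochastically dominates $\sqrt{t/(16d)}\,\|\Gamma'\|_1$, where $\Gamma'$ is standard Gaussian of size $m\times m'$. Hölder's inequality gives
$$\mathbb E\|\Gamma'\|_1\ge\frac{(\mathbb E\|\Gamma'\|_2^2)^{3/2}}{(\mathbb E\|\Gamma'\|_4^4)^{1/2}}=\frac{(mm')^{3/2}}{(mm'(m+m'))^{1/2}}\ge cd^{3/2}.$$
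The trace norm is $\sqrt d$-Lipschitz with respect to $\|\cdot\|_2$. Fact 3(c) therefore gives a constant $c_1$ such that
$$\Pr\big(\text{(9) holds and }\varphi(B-I)\le c_1d\sqrt t\big)\le2e^{-c_1d^2}. \tag{11}$$

*Step 3: a net.* Put $\gamma=\min\{1/4,c_1/(2C_2)\}$. Among positive block matrices of trace at most $16N$, choose a maximal set $\mathcal N$ with pairwise operator-norm distances greater than $\gamma$. It is a $\gamma$-net.

Let $\mathcal J$ be the set of block matrices with $0\preceq Z\preceq I$. The sets $B+\gamma\mathcal J$, for $B\in\mathcal N$, are disjoint. They lie in the set $\mathcal B$ of positive block matrices of trace at most $17N$.

To compare volumes, take independent blocks $\Gamma_a\Gamma_a^\dagger/r$, with $\Gamma_a$ standard Gaussian of size $r\times r$. By Fact 3(d), their joint density on positive block matrices is $z^{-1}e^{-r\operatorname{tr}B}$ for a normalizing constant $z$. Hence $\operatorname{vol}\mathcal B\le ze^{17hr^2}$.

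By Fact 3(b), this random matrix lies in $C\mathcal J$ with probability at least $2^{-h}$. Hence $z\le2^hC^{hr^2}\operatorname{vol}\mathcal J$. It follows that
$$|\mathcal N|\le\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}(\gamma\mathcal J)}\le(C/\gamma)^{hr^2}\le e^{c_1d^2/2},$$
where the last step uses (8) with $C_0$ large.

By a union bound, with probability at least $0.9$, (9) holds and $\varphi(B_0-I)>c_1d\sqrt t$ for every $B_0\in\mathcal N$ to which Step 2 applies.

Now let $B\succeq0$ have trace at most $16N$ and fewer than $N/2$ eigenvalues of size at least $1/4$. Step 2 applies to its nearest net point $B_0$, because $\gamma\le1/4$. By (10),
$$\|F(B-I)F^\dagger\|_1\ge\varphi(B_0-I)-C_2\gamma d\sqrt t>\tfrac12c_1d\sqrt t.$$
The lemma follows with $c_0=c_1/2$. ∎

### A.5 The Hard Problems

Let $E_a$ be the range of $F_a$. These subspaces are independent and uniform, as in Sec. A.2. Put
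$$S=FF^\dagger,\qquad T=(S/t)^{1/2}.$$
Call $F$ *typical* if the conclusion of Lemma 4 holds, $I/2\preceq T\preceq2I$, and every $F_a$ has smallest singular value at least $1/2$. By Fact 3(b) and (8), the last two conditions fail with probability at most $2(h+1)e^{-cd}\le0.1$. Thus $F$ is typical with probability at least $0.8$.

For a POVM $M$ with outcomes in $[h]$, define
$$\Delta(M)=\frac1d\sum_a\operatorname{tr}(Q_aTM_aT)\ge0.$$
This vanishes for the POVM $M_a=S^{-1/2}F_aF_a^\dagger S^{-1/2}$.

Suppose a problem has reward operators
$$R_a=\alpha I+\beta\,TP_aT\quad(a\in[h]),\qquad\alpha\ge0,\ \beta>0, \tag{12}$$
and all other rewards are zero. Predictions outside $[h]$ can be reassigned to $[h]$ without increasing the risk. For the remaining predictors,
$$\sum_a\operatorname{tr}(M_aR_a)=\alpha d+\beta\operatorname{tr}T^2-\beta d\,\Delta(M).$$
The excess risk is therefore exactly $\beta d\,\Delta(M)$.

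**Lemma 5.** *Assume (8) and $0<\delta\le c_2/\sqrt t$. Fix a POVM $G$. The probability that $F$ is typical and some coarse-graining $M$ of $G$ has $\Delta(M)\le\delta^2$ is at most $\delta^{td^2/16}$.*

*Proof.* Fix such an $F$ and $M$, and put $L_a=S^{1/2}M_aS^{1/2}$. Then
$$\sum_aL_a=S,\qquad\operatorname{tr}S\le4N,\qquad\sum_a\operatorname{tr}(Q_aL_a)\le\delta^2N.$$

Let $F_a^+$ be the pseudoinverse of $F_a$, so $\|F_a^+\|\le2$. Let $B$ have blocks $B_a=F_a^+L_a(F_a^+)^\dagger$. Then $B\succeq0$, $\operatorname{tr}B\le16N$ and $F_aB_aF_a^\dagger=P_aL_aP_a$.

Since $L_a-P_aL_aP_a=Q_aL_a+P_aL_aQ_a$, the Cauchy–Schwarz inequality gives
$$\|F(B-I)F^\dagger\|_1\le2\sum_a\sqrt{\operatorname{tr}L_a\,\operatorname{tr}(Q_aL_a)}\le4\delta N\le c_0d\sqrt t,$$
provided $c_2\le c_0/4$. By typicality, $B$ has at least $N/2$ eigenvalues of size at least $1/4$.

Each $B_a$ is obtained by conjugating $M_a$ with $F_a^+S^{1/2}$, whose squared norm is at most $16t$. So if $B_a$ has $k_a\le r$ eigenvalues of size at least $1/4$, then $M_a$ has at least $k_a$ eigenvalues of size at least $1/(64t)=d/(64N)$. This is condition 2 of Sec. A.2.

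The operator $T$ depends on $F$, so we pass to a fixed net. The set $\{T:I/2\preceq T\preceq2I\}$ has a $\delta$-net in operator norm with at most $(5/\delta)^{d^2}$ points. For the point $T_0$ nearest to $T$, the triangle inequality gives
$$\Big(\sum_a\operatorname{tr}(Q_aT_0M_aT_0)\Big)^{1/2}\le\delta\sqrt d+\|T-T_0\|_2\le2\delta\sqrt d.$$

Thus $(G,T_0)$ $2\delta$-fits the subspaces. By Lemma 3 and a union bound, the probability in question is at most
$$(5/\delta)^{d^2}(2C_1\delta)^{td^2/4}\le\delta^{-2d^2+td^2/8}\le\delta^{td^2/16},$$
when $c_2$ is small and $C_0\ge32$. ∎

### A.6 Combining the Bounds

Fix a small universal constant $b>0$. If $\tau<2C_0/b$, then (7) already gives the required lower bound on $K_l$. Otherwise choose
$$r=\lceil d/\tau\rceil,\qquad h=\lfloor b\tau^2\rfloor\le q.$$
Then $b\tau/2\le t\le2b\tau$ and $hr^2\le4bd^2$, so (8) holds when $b$ is small.

For typical $F$, use (12) with $\alpha=0$ and
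$$\beta=\Big(\sum_a\operatorname{tr}(TP_aT)\Big)^{-1}\ge\frac1{4N}.$$
The $R_a$ are positive and have total trace one. Their spectral decompositions define a distribution of labeled pure states whose rewards under the 0–1 loss are the $R_a$.

Excess risk at most $\epsilon$ forces $\Delta(M)\le\delta^2$, where $\delta^2=4t\epsilon$. Since $\tau\le\epsilon^{-1/2}$, we have $t\delta^2\le16b^2\le c_2^2$ and $\delta^2\le\sqrt\epsilon$ when $b$ is small.

Every typical $F$ must be served by some root. Lemma 5 gives
$$K_l(d,\epsilon)\ge0.8\,\delta^{-td^2/16}\ge0.8\,\epsilon^{-td^2/64}. \tag{13}$$
As $t\ge b\tau/2$, this proves the lower bound on $K_l$.

Finally, apply that bound at accuracy $4\epsilon$ and use Lemma 2. After decreasing $\epsilon_0$, this gives $A_l(d,\epsilon)\ge c\tau$. ∎

## B PROOF OF THEOREM 2

The upper bounds were proved in Sec. A.1. For the lower bounds, let $\tau=\min\{d,1/\epsilon\}$ and identify the prediction $\{a\}$ with $a$. Singleton tag sets realize the problems of Sec. A.3, so (7) holds. This settles the bound on $K_l$ when $\tau<2C_0/b$.

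Otherwise put $r=1$ and $h=\lfloor b\tau d\rfloor\le bd^2$. Then $b\tau/2\le t\le b\tau$, and (8) holds. We realize (12) with $\beta d$ bounded below by a constant.

Let $X$ be a uniformly random unit vector. For a unit vector $\phi$, let $f_\phi(x)=\mathbf 1\{|\phi^\dagger x|^2\ge1/d\}$. By symmetry,
$$\mathbb E[f_\phi(X)XX^\dagger]=(\alpha_0I+\beta_0\phi\phi^\dagger)/d, \tag{14}$$
with $\alpha_0,\beta_0$ independent of $\phi$. The left side lies between $0$ and $I/d$, so $0\le\alpha_0\le1$.

Take the trace of (14) against $\phi\phi^\dagger-I/d$. Using $\Pr(|\phi^\dagger X|^2>u)=(1-u)^{d-1}$, we find
$$\frac{\beta_0}{d}\Big(1-\frac1d\Big)=\int_{1/d}^1(1-u)^{d-1}\,du=\frac1d\Big(1-\frac1d\Big)^d.$$
Hence $\beta_0=(1-1/d)^{d-1}\ge1/e$.

For typical $F$, write $TP_aT=4\lambda_a\phi_a\phi_a^\dagger$ with $|\phi_a|=1$ and $0\le\lambda_a\le1$. Given $X=x$, attach each tag $a\in[h]$ independently with probability
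$$\tfrac12+\tfrac12\lambda_a\big(f_{\phi_a}(x)-\alpha_0\big)\in[0,1],$$
and attach no other tags. By (14),
$$R_a=\frac{I}{2d}+\frac{\beta_0}{8d}\,TP_aT.$$

This is (12) with $\beta d\ge1/22$. Excess risk at most $\epsilon$ forces $\Delta(M)\le\delta^2$, where $\delta^2=22\epsilon$. For small $b$ and $\epsilon_0$, we have $t\delta^2\le22b\le c_2^2$ and $\delta^2\le\sqrt\epsilon$. Lemma 5 again yields (13), which is the required bound on $K_l$. The bound on $A_l$ follows from Lemma 2 as before. ∎

## C TOOLS FROM THE LITERATURE

### C.1 Duality and Nets

**Fact 1** ([Holevo, 1973], [Yuen et al., 1975]). *For finitely many Hermitian matrices $R_a$,*
$$\max_{M\text{ a POVM}}\sum_a\operatorname{tr}(M_aR_a)=\min\{\operatorname{tr}\Lambda:\Lambda\succeq R_a\text{ for all }a\}.$$

**Fact 2** (volume bound; see [Vershynin, 2018, Sec. 4.2]). *A subset of a ball of radius $\varrho$ in an $n$-dimensional real normed space contains a $\delta$-net with at most $(1+2\varrho/\delta)^n$ points.*

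### C.2 Gaussian Estimates

A *standard Gaussian* vector or matrix has independent, circularly symmetric complex Gaussian entries of mean zero and variance one. Parts (a)–(c) below are the complex Gaussian cases of Bernstein's inequality, the two-sided singular value bound and Gaussian concentration [Vershynin, 2018, Secs. 2.8, 4.6 and 5.2]. Part (d) is the square case of the complex Wishart density [Goodman, 1963].

**Fact 3.** *Let $u>0$.*

(a) *For a standard Gaussian vector $\xi$ and real weights $\lambda_j$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_j\lambda_j(|\xi_j|^2-1)\Big|\le C\Big(\sqrt u\,|\lambda|+u\max_j|\lambda_j|\Big).$$

(b) *For $m\ge n$, with probability at least $1-2e^{-u^2}$, all singular values of a standard Gaussian $m\times n$ matrix are within $C(\sqrt n+u)$ of $\sqrt m$.*

(c) *A real $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $u$ with probability at most $2e^{-cu^2/L^2}$.*

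(d) *If $\Gamma$ is a square standard Gaussian matrix, then $\Gamma\Gamma^\dagger$ has density proportional to $e^{-\operatorname{tr}B}$ on the positive semidefinite cone.*
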